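# Diffusion Sampling from Log-Density Estimates: Nearly Optimal Rates for Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for diffusion samplers assumes accurate scores. Some samplers learn the log-densities of the noised target instead, because these retain the mixing proportions of isolated modes. We ask what log-density accuracy alone guarantees. Suppose that an estimate has $L^2$ error $\varepsilon$ at every noise level. It need not be normalized or continuous, and nothing is assumed about its gradient. For every finite mixture of log-concave densities that has finite Fisher information and mixing proportions of entropy at most $H$, we give a polynomial-time sampler with KL error $\widetilde O(\varepsilon\sqrt H+\varepsilon^2)$. The dimension and the conditioning of the target enter this bound only through logarithms. For $H\ge3$, $\varepsilon\lesssim\sqrt H$ and sufficiently high dimension, the rate is optimal up to those logarithms. If also $\varepsilon\gtrsim1/\sqrt H$, beating it requires $\exp(\Omega(\varepsilon\sqrt H))$ evaluations of the exact target density. For arbitrary targets on $\mathbb R^d$ with finite variance and Fisher information, we obtain KL error $\widetilde O(\varepsilon\sqrt d+\varepsilon^2)$.

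## 1 Introduction

A diffusion sampler draws from a target $\pi$ by reversing a process that gradually adds Gaussian noise to it. The reverse process is driven by the scores $\nabla\log\pi_t$ of the noised marginals. Its theory rests on one fact: an $L^2$ error $\varepsilon$ in the scores costs about $\varepsilon^2$ in Kullback–Leibler (KL) divergence, in any dimension (S. Chen et al., 2023; H. Chen et al., 2023; Benton et al., 2024).

Shi et al. (2024) argue that, for multimodal targets, one should learn $\log\pi_t$ itself. At small noise the score barely depends on the mixing proportions, whereas the log-density records them. Their Diffusion-PINN Sampler solves the equation for $\log\pi_t$ with a physics-informed neural network (PINN), and they bound the resulting $L^2$ error on a bounded domain. Their sampling guarantee, however, goes through a further bound on the gradient error. Its constants are suprema of derivatives of the network and of the true solution. This leaves a basic question open. *Is an $L^2$-accurate log-density enough for sampling, and how accurate must it be?*

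In this paper we answer the question up to logarithmic factors. All targets below have finite variance and Fisher information, and $\varepsilon$ bounds the log-density error at every noise level.

- **Log-concave mixtures (Theorem 1).** KL error $\widetilde O(\varepsilon\sqrt H+\varepsilon^2)$ is attainable in polynomial time, where $H$ bounds the entropy of the mixing proportions. The finitely many components may have any shapes, overlaps and weights. For polynomially many components and polynomial conditioning, accuracy $1/\mathrm{polylog}(d)$ is enough.
- **Arbitrary targets (Theorem 2).** The same rate holds with $H$ replaced by an excess differential entropy, which is always $\widetilde O(d)$.
- **Optimality (Theorem 3).** For $H\ge3$, $\varepsilon\lesssim\sqrt H$ and $d\gtrsim H+\sqrt H/\varepsilon$, KL error $\Omega(\varepsilon\sqrt H)$ is unavoidable. When $\varepsilon\sqrt H$ is large, a single function is $\varepsilon$-accurate at all noise levels for $\exp(\Omega(\varepsilon\sqrt H))$ mixtures with disjoint supports.

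The critical accuracy is therefore about $H^{-1/2}$. Log-density accuracy is essentially dimension-free for a few log-concave modes. For exponentially many modes it is weaker than score accuracy by a polynomial factor.

## 2 Related Works

Huang et al. (2024) and Wainwright (2025) use log-density estimates with uniformly bounded error, in addition to scores, to speed up diffusion sampling. Sinclair and Jerrum (1989) sample from approximate counts with uniform multiplicative error. Golowich et al. (2026) analyze particle filters under $\chi^2$ or coverage bounds on the normalized approximation at every step. An $L^2$ bound on an unnormalized log-density implies none of these conditions. Sahu et al. (2026) show that the cross-entropy error of a classifier controls its guidance field when the classifier is smooth, with a loss polynomial in $d$. Chewi et al. (2025) go in the opposite direction and turn scores into density estimates. In contrast, we assume no regularity of the estimate, remove the polynomial dependence on $d$ for log-concave mixtures, and prove a matching lower bound.

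Several of our tools come from earlier work.

- Gradient estimation by Gaussian smoothing is standard (Nesterov and Spokoiny, 2017), as is Richardson extrapolation.
- Gatmiry et al. (2026) use polynomial approximation in time to reduce the number of diffusion steps.
- Our discretization lemma is a variant of the martingale arguments of Benton et al. (2024) and Conforti et al. (2025). Related entropy bounds appear in Eldan et al. (2020) and Aghapour and Bayraktar (2026).
- Our lower bound uses the all-or-nothing behavior of random codes (see Reeves et al., 2019). Xun and Price (2026) use random codes of unknown size to bound the number of score queries from below.

## 3 Background

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\varphi_t$ for the density of $\mathcal N(0,tI)$, and $G$ for a standard Gaussian vector. Let $P_hf(x)=\mathbb Ef(x+\sqrt hG)$. For a density $p$, let $\mathrm{Ent}(p)=-\int p\log p$ and $\mathcal I(p)=4\int|\nabla\sqrt p|^2$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants. Function evaluations, real arithmetic and Gaussian or uniform draws have unit cost.

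**Diffusion models.** Let $X_t=X_0+W_t$, where $X_0\sim\pi$ and $W$ is a Brownian motion. Write $\pi_t=\pi*\varphi_t$, $u_t=\log\pi_t$ and $s_t=\nabla u_t$. The Ornstein–Uhlenbeck process differs from this one by a rescaling of space and time, which leaves log-density errors unchanged. In reversed time $\sigma$, the process solves $dX=s\,d\sigma+dB$ for a Brownian motion $B$ (Haussmann and Pardoux, 1986).

**Fokker–Planck equations.** The log-density and the score satisfy (Lai et al., 2023)
$$
\partial_tu=\tfrac12\Delta u+\tfrac12|\nabla u|^2,\qquad \partial_ts=\tfrac12\Delta s+(\nabla^2u)s. \tag{1}
$$

**Standard facts.** Let $\pi$ have finite second moment. In (F1) and (F2), the statements involving time zero also require $\mathcal I(\pi)<\infty$.

- **(F1)** $X_t+ts_t(X_t)=\mathbb E[X_0\mid X_t]$ and $s_t(X_t)=\mathbb E[s_0(X_0)\mid X_t]$.
- **(F2)** De Bruijn's identity: $\mathrm{Ent}(\pi_b)-\mathrm{Ent}(\pi_a)=\frac12\int_a^b\mathcal I(\pi_t)\,dt$ for $0\le a\le b$.
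- **(F3)** The Gaussian log-Sobolev inequality: if $p'$ is Gaussian with covariance $vI$, then $\mathrm{KL}(p\|p')\le\frac v2\mathbb E_p|\nabla\log(p/p')|^2$.
- **(F4)** If $p/\varphi_1$ is log-concave, then $\mathrm{Var}_pf\le\mathbb E_p|\nabla f|^2$ (Brascamp and Lieb, 1976).
- **(F5)** $\nabla P_hf(x)=h^{-1/2}\mathbb E[G\otimes f(x+\sqrt hG)]$. Hence $|\nabla P_hf|^2\le P_h(|f|^2)/h$ by Bessel's inequality.

## 4 Sampling from a Log-Density Estimate

We make two assumptions. Their parameters are known to the algorithm.

**Assumption 1.** $\mathcal I(\pi)\le d$ and $\mathbb E|X_0|^2\le M_2:=d+R^2$, where $R\ge2$.

**Assumption 2.** We can evaluate a measurable function $\hat u_t(x)$ such that $\mathrm{Var}_{\pi_t}(\hat u_t-u_t)\le\varepsilon^2$ for every $t>0$.

Every target with finite variance and Fisher information satisfies Assumption 1 after rescaling, and $M_2$ then measures its conditioning. A target with finite variance alone satisfies it after the usual early stopping. Assumption 2 ignores additive constants, so no normalizing constant is needed.

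### 4.1 Failure of Direct Differentiation

The function $\hat u_t=u_t+\varepsilon\sin(\omega x_1)$ satisfies Assumption 2, but its gradient error is unbounded as $\omega\to\infty$. Sahu et al. (2026) describe the same obstruction for classifiers.

Smoothing $\hat u_t$ at scale $h$ raises a second difficulty. It evaluates $\hat u_t$ at points with law $\pi_{t+h}$. This law can be nearly singular with respect to $\pi_t$ once $h\gg t/\sqrt d$, and Assumption 2 then says almost nothing about the values obtained.

### 4.2 Estimating Scores from Higher Noise Levels

**Adding noise to the query.** We perturb the point and raise the noise level by the same amount. With independent Gaussian probes $G_1,\dots,G_m$, define
$$
\hat s_{t,h}(x)=\frac1m\sum_{i=1}^mG_i\,\mathbf 1\{|G_i|^2\le d\sqrt m\}\,\frac{\hat u_{t+h}(x+\sqrt hG_i)-\hat u_{t+h}(x-\sqrt hG_i)}{2\sqrt h}. \tag{2}
$$
If $x\sim\pi_t$, every query has exactly the law under which $\hat u_{t+h}$ is accurate.

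**Lemma 1.** *Under Assumptions 1 and 2, if $m$ exceeds a fixed polynomial in $M_2$, $1/\varepsilon$, $t+h$ and $1/(t+h)$, then*
$$
\mathbb E|\hat s_{t,h}(X_t)-P_hs_{t+h}(X_t)|^2\le4\varepsilon^2/h.
$$

**Extrapolation.** Large $h$ suppresses the error of $\hat u$, but introduces the bias $P_hs_{t+h}-s_t$. We reduce the bias by extrapolating to $h=0$.

For $q\ge2$, let $z_1,\dots,z_q$ be the extremal points of the Chebyshev polynomial $T_{q-1}$, moved affinely from $[-1,1]$ to $[q^{-2},1]$. Let $c_a=\prod_{b\ne a}z_b/(z_b-z_a)$. Then $\sum_ac_af(z_a)=f(0)$ for every polynomial $f$ of degree less than $q$. The signs of the $c_a$ alternate, as do the extreme values of $T_{q-1}$. Therefore
$$
\sum_a|c_a|=T_{q-1}\Big(\frac{q^2+1}{q^2-1}\Big)=\cosh\Big((q-1)\log\frac{q+1}{q-1}\Big)<4. \tag{3}
$$
Our score estimate, with a bandwidth $\delta\in(0,1]$, is
$$
\hat s_t=\sum_{a=1}^qc_a\,\hat s_{t,\,\delta z_at}. \tag{4}
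$$

**Algorithm 1 (reverse process).** The input is a grid $0=t_0<\dots<t_N$ and randomized estimates $\hat s^{(j)}$ of $s_{t_j}$. Let $h_j=t_{j+1}-t_j$.

1. Draw $Y_N\sim\mathcal N(0,(1+t_N)I)$.
2. For $j=N-1,\dots,0$, draw
$$Y_j\sim\mathcal N\Big(Y_{j+1}+h_j\hat s^{(j+1)}(Y_{j+1}),\ h_j\tfrac{1+t_j}{1+t_{j+1}}I\Big).$$
3. Return $Y_0$. Denote its law by $\hat\pi$.

## 5 Theoretical Guarantees

All proofs are in Appendix A.

### 5.1 Extrapolation Error for a Log-Concave Density

For a single log-concave density, extrapolation is accurate with a bandwidth that is only polylogarithmically small.

**Proposition 1.** *There is a universal constant $A$ such that the following holds. Let $\pi$ be log-concave, $q\ge2$, $0<\delta\le q^{-A}$, $t>0$ and $k\in\{1,2\}$. Then*
$$
\Big\|\sum_ac_aP_{\delta z_at}\nabla^ku_{(1+\delta z_a)t}-\nabla^ku_t\Big\|_{L^2(\pi_t)}\le2^{-q}\sqrt d\;t^{-k/2}.
$$

### 5.2 Convergence of the Sampler

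Our main result follows.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\pi=\sum_iw_i\pi^i$ be a finite mixture of log-concave densities with $\sum_iw_i\log(1/w_i)\le H$, where $H$ is known. Then Algorithm 1 with the estimates (4) and suitable parameters runs in time $\mathrm{poly}(M_2,1/\varepsilon)$ and satisfies*
$$
\mathrm{KL}(\pi\|\hat\pi)\le C\big(\varepsilon\sqrt H+\varepsilon^2\big)\log^C\!\Big(\frac{M_2}{\min(\varepsilon,1)^2}\Big).
$$

The algorithm knows neither the components nor their weights.

**Remark 1.** Proposition 1 cannot be applied to the mixture itself, whose score changes abruptly when the reverse process selects a component. The proof shows that the total cost of these changes is controlled by $H$. The key step uses the case $k=2$: components that compete for the same point have similar Hessians on average, since otherwise they would already have been told apart at a higher noise level.

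Without any log-concavity we have the following bound, which needs no extrapolation.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that $\mathrm{Ent}(\pi)-\mathrm{Ent}(\varphi_1)\le H$ for a known $H\in[1,R^2]$. Let $\Lambda=\log(1+R^2/H)$. Then Algorithm 1 with rescaled estimates (2) and suitable parameters runs in time $\mathrm{poly}(M_2,1/\varepsilon)$ and satisfies*
$$
\mathrm{KL}(\pi\|\hat\pi)\le C\big(\varepsilon\sqrt{H\Lambda}+\varepsilon^2\Lambda\big).
$$

Gaussians maximize entropy for a given second moment, so $H=d\log(1+R^2/d)$ is always admissible. If $R^2=\kappa d$ with $\kappa\ge2$, the error is at most $C(\varepsilon\sqrt d+\varepsilon^2)\log\kappa$.

In the setting of Shi et al. (2024), the unnormalized target is also available, and it can correct the remaining error.

**Corollary 1.** *In the setting of Theorem 1 or 2, let $\mathcal K$ be the stated KL bound. Suppose that $\mu=Z\pi$ can also be evaluated, with $Z$ unknown. For $\zeta\in(0,1)$, resampling from $\exp(C(\mathcal K+1)/\zeta)$ runs of Algorithm 1 gives a sample within total variation distance $\zeta$ of $\pi$.*

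### 5.3 Optimality of the Rate

**Theorem 3.** *Let $H\ge3$, $0<\varepsilon\le c\sqrt H$ and $d\ge H+C\sqrt H/\varepsilon$. There are a finite family $\mathcal F$ of targets on $\mathbb R^d$ and a single function $\hat u$ with the following properties. Every $\pi\in\mathcal F$ is a finite mixture of log-concave densities whose weights have entropy at most $H$. It satisfies Assumption 1 with $R^2=C(H+\sqrt H/\varepsilon)$, and*
$$
\sup_{t>0}\mathbb E_{\pi_t}(\hat u_t-\log\pi_t)^2\le\varepsilon^2.
$$

*(i) For every distribution $\hat\pi$, some $\pi\in\mathcal F$ has $\mathrm{KL}(\pi\|\hat\pi)\ge c\varepsilon\sqrt H$.*

*(ii) Suppose also that $\varepsilon\sqrt H\ge C$. Consider any randomized algorithm that knows $\mathcal F$ and $\hat u$ and evaluates the exact density $\pi$ at most $e^{c\varepsilon\sqrt H}$ times. For some $\pi\in\mathcal F$, its output law satisfies*
$$
\mathrm{KL}(\pi\|\hat\pi)\ge c\varepsilon\sqrt H,\qquad\mathrm{TV}(\pi,\hat\pi)\ge1-e^{-c\varepsilon\sqrt H}.
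$$

**Remark 2.** In case (ii), the targets have excess entropy $O(H)$ and $R^2=O(H)$, so Theorem 2 applies with $\Lambda=O(1)$. In this regime the upper and lower KL bounds agree up to a constant. Corollary 1, for fixed $\zeta$, also matches the exponent in (ii) up to a constant.

**Remark 3.** Example 1 of Shi et al. (2024) shows that a score at one noise level can miss the mixing proportions of two modes. Theorem 3 exhibits the corresponding weakness of log-densities. An estimate can be accurate at all noise levels and still contain exponentially many false modes for each true one.

## 6 Conclusion

For finite log-concave mixtures satisfying Assumption 1, log-density estimates with $L^2$ error $\varepsilon$ support polynomial-time sampling with KL error $\widetilde O(\varepsilon\sqrt H+\varepsilon^2)$. This rate is optimal up to logarithms in the range of Theorem 3. A solver for the log-density equation therefore needs to be accurate only in its values. The accuracy required is governed by the entropy of the mixing proportions. Appendix B discusses limitations.

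## A Proofs

### A.1 Proof of Lemma 1

Let $\tau=t+h$ and $f=\hat u_\tau$. Adding a constant to $f$ does not change (2), so we may assume $\|f-u_\tau\|_{L^2(\pi_\tau)}\le\varepsilon$. By (F5),
$$
\|\nabla P_hf-P_hs_\tau\|_{L^2(\pi_t)}\le\varepsilon/\sqrt h.
$$

Let $b=\|f\|_{L^2(\pi_\tau)}$, and regard (2) as an estimator of $\nabla P_hf$. By Cauchy–Schwarz, its mean squared bias is at most
$$
\mathbb E\big[|G|^2;\,|G|^2>d\sqrt m\big]\,\frac{b^2}h\le\frac{(d+2)b^2}{h\sqrt m}.
$$
Its mean variance is at most $db^2/(h\sqrt m)$. The lemma therefore holds once $\sqrt m\ge4db^2/\varepsilon^2$.

It remains to bound $b\le\varepsilon+\|u_\tau\|_{L^2(\pi_\tau)}$. From above, $u_\tau\le\log\varphi_\tau(0)$. From below, the density $p(x)=2^{-d}e^{-\|x\|_1}$ gives
$$
\mathbb P\big(u_\tau(X_\tau)<\log p(X_\tau)-z\big)\le e^{-z}.
$$
Hence $\|u_\tau\|_{L^2(\pi_\tau)}$ is bounded by a polynomial in $M_2$, $\tau$ and $1/\tau$. ∎

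### A.2 Error of the Reverse Process

Let $D_t(x)=x+(1+t)s_t(x)$. By (F1), $D_t(X_t)$ is a reverse martingale. Since $\mathbb E[X_t\cdot s_t(X_t)]=-d$, we have $\mathbb E|D_0(X_0)|^2\le R^2$ and
$$
g(t):=\mathbb E|D_0(X_0)-D_t(X_t)|^2=\mathcal I(\pi)+td-(1+t)^2\mathcal I(\pi_t). \tag{5}
$$
The function $g$ is nondecreasing and at most $R^2$. Write $g_j=g(t_j)$, $\lambda_j=1/(1+t_j)$ and $\Delta_j=\lambda_j-\lambda_{j+1}$, and let
$$
e_j=\mathbb E|\hat s^{(j)}(X_{t_j})-s_{t_j}(X_{t_j})|^2.
$$

Let $\mathbf Q$ be the joint law of $(Y_j)$ and the probes. Let $\mathbf P$ be the law of $(X_{t_j})$ together with independent probes.

**Lemma 2.** *Under Assumption 1,*
$$
\mathrm{KL}(\pi\|\hat\pi)\le\mathrm{KL}(\mathbf P\|\mathbf Q)\le\frac{\lambda_NR^2}2+\frac12\sum_{j=0}^{N-1}\Delta_j\Big(g_{j+1}-g_j+\frac{e_{j+1}}{\lambda_{j+1}^2}\Big).
$$

*Proof.* The first inequality is data processing. For the second, condition on the probes and apply the chain rule from $N$ down to $0$. By (F3), the initial term is at most $\frac12\lambda_N\mathbb E|D_{t_N}(X_{t_N})|^2\le\frac12\lambda_NR^2$.

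Given the point $y$ at level $j+1$, let $b=y+(1+t_{j+1})\hat s^{(j+1)}(y)$. The true and simulated transition densities are proportional to
$$
\pi_{t_j}(x)\varphi_{h_j}(y-x)\qquad\text{and}\qquad\varphi_{1+t_j}(x-b)\varphi_{h_j}(y-x).
$$
Their log-ratio has gradient $\lambda_j(D_{t_j}(x)-b)$. The second is Gaussian with covariance $(\Delta_j/\lambda_j^2)I$. By (F3), this step contributes at most $\frac12\Delta_j\mathbb E|D_{t_j}(X_{t_j})-b|^2$. By the martingale property, the expectation equals $g_{j+1}-g_j+e_{j+1}/\lambda_{j+1}^2$. ∎

### A.3 Proof of Proposition 1

Let $\mathcal L=\partial_t+\frac12\Delta$, acting entrywise on tensor fields. We shall prove that, for a universal $A'$,
$$
\|\mathcal L^q\nabla^ku_t\|_{L^2(\pi_t)}\le q^{A'q}\sqrt d\;t^{-q-k/2}. \tag{6}
$$
By scaling it suffices to treat $t=1$. The ingredients are classical: Appell polynomials, the Poincaré inequality and the Bochner identity.

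**Step 1: derivatives of $u_1$.** Let $a,b\ge1$ and $\ell=a+b$. We claim that for every $x$, as a map from $(\mathbb R^d)^{\otimes b}$ to $(\mathbb R^d)^{\otimes a}$,
$$
\|\nabla^\ell u_1(x)\|_{\mathrm{op}}\le(2\ell)^\ell,\qquad\text{and}\qquad-I\preceq\nabla^2u_1(x)\preceq0. \tag{7}
$$

The law $\nu$ of $X_0$ given $X_1=x$ satisfies (F4). Let $\Psi$ be its cumulant generating function. Then
$$
u_1(x+\theta)=u_1(x)+\Psi(\theta)-\theta\cdot x-|\theta|^2/2.
$$
This gives the Hessian bound, and $\nabla^\ell u_1(x)=\nabla^\ell\Psi(0)$ for $\ell\ge3$.

Define the Appell polynomials $\mathsf A_a(y)=\nabla_\theta^ae^{\theta\cdot y-\Psi(\theta)}|_{\theta=0}$. They have $\nu$-mean zero for $a\ge1$. For a symmetric tensor $F$ with slices $F_i$, we have $\partial_i\langle F,\mathsf A_a\rangle=a\langle F_i,\mathsf A_{a-1}\rangle$. Induction using (F4) gives
$$
\mathbb E_\nu\langle F,\mathsf A_a\rangle^2\le(a!)^2|F|^2.
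$$
Thus $\Gamma_{ab}=\mathbb E_\nu[\mathsf A_a\otimes\mathsf A_b]/(a!\,b!)$ has operator norm at most one. As power series,
$$
\Psi(\theta+\theta')-\Psi(\theta)-\Psi(\theta')=\log\Big(1+\sum_{a,b\ge1}\Gamma_{ab}[\theta^{\otimes a},\theta'^{\otimes b}]\Big).
$$

Compare the terms of bidegree $(a,b)$. The tensor $\nabla^\ell\Psi(0)/(a!\,b!)$ is a sum of tensor products of the $\Gamma$'s, symmetrized within each of the two index groups, with coefficients of modulus at most one. The terms are indexed by pairs of compositions of $a$ and $b$, so there are at most $2^\ell$. Each has operator norm at most one. This proves (7).

By (1) and (7), all fields below have polynomial growth, locally uniformly in $t>0$. Since $\pi_t$ has exponential tails, the differentiations and integrations by parts are justified.

**Step 2: expansion of $\mathcal L^q\nabla^ku$.** Up to permutations of indices, consider two kinds of operators on tensor fields.

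- $\mathsf D$ applies $\sum_i(\partial_i+\partial_iu)$ to one index $i$. It has weight $1$.
- $\mathsf M_\ell$ contracts some indices of the field with indices of $\nabla^\ell u$, called inputs. The other indices of $\nabla^\ell u$ are called outputs. There must be at least one input and one output. It has weight $\ell$.

We have $\mathcal L(ff')=f\mathcal Lf'+f'\mathcal Lf+\nabla f\cdot\nabla f'$, and $\mathcal Lu=\Delta u+\frac12|\nabla u|^2$ by (1). Denote derivatives of $u$ by subscripts and sum over repeated indices. Then $\mathcal Lu_i=(\partial_j+u_j)u_{ij}$, so
$$
[\mathcal L,\mathsf D]F=(\partial_j+u_j)(u_{ij}F_i)=\mathsf D\mathsf M_2F. \tag{8}
$$
For a set $E$ of $\ell$ index positions,
$$
\mathcal Lu_E=(\partial_j+u_j)u_{Ej}+\tfrac12\sum_{\emptyset\ne S\subsetneq E}u_{Sj}\,u_{(E\setminus S)j}.
$$
Consequently
$$
[\mathcal L,\mathsf M_\ell]F=\mathsf D\mathsf M_{\ell+1}F+\tfrac12\sum_{\emptyset\ne S\subsetneq E}u_{Sj}\,u_{(E\setminus S)j}\,F. \tag{9}
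$$

The sets $S$ and $E\setminus S$ can always be ordered so that the first contains an input and the second contains an output. Treat $j$ as an output of the first factor and an input of the second. Each summand in (9) is then a composition of an $\mathsf M_{|S|+1}$ and an $\mathsf M_{\ell-|S|+1}$.

Now $\nabla^2u=\mathsf M_2I$, $\mathcal L\nabla u=\mathsf D\mathsf M_2I$ and $\mathcal LI=0$, where $I$ is the identity matrix. Each commutator raises the weight by two. So $\mathcal L^q\nabla^ku$ is a nonnegative combination of words in $\mathsf D$ and the $\mathsf M_\ell$, applied to $I$, each of weight $2q+k\le n:=2q+2$.

To bound the coefficients, define the size of a word as $\prod\ell!$ over its letters $\mathsf M_\ell$. Rule (8) doubles the size. Rule (9) multiplies the total size, counted with coefficients, by
$$
\ell+1+\tfrac12\sum_{i=1}^{\ell-1}(i+1)(\ell-i+1)\le(\ell+1)^3\le n^3.
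$$
A word has at most $n$ letters. Hence the coefficients sum to at most $2n^{4q}$.

**Step 3: norm of a word.** Let $\Theta=4n$ and $Q=n\Theta$. For $j\le n$ define
$$
\|F\|_{(j)}=\max_{0\le a\le j}Q^{-a}\|\nabla^aF\|_{L^2(\pi_1)}.
$$
By (7), every derivative $\nabla^\ell u_1$ with $2\le\ell\le2n$ has operator norm at most $\Theta^\ell$. The Leibniz rule gives
$$
\|\mathsf M_\ell F\|_{(j)}\le\Theta^\ell(1+\Theta/Q)^n\|F\|_{(j)}\le Q^\ell\|F\|_{(j)}.
$$

For a vector field $V$, integration by parts gives
$$
\mathbb E_{\pi_1}(\mathsf DV)^2=\mathbb E_{\pi_1}\big[\partial_iV_j\,\partial_jV_i-u_{ij}V_iV_j\big]\le\mathbb E_{\pi_1}\big[|\nabla V|^2+|V|^2\big].
$$
Summing over the remaining indices extends this bound to tensor fields. The difference $\nabla^a\mathsf DF-\mathsf D\nabla^aF$ consists, for each $i\ge1$, of $\binom ai$ terms of the form $\mathsf M_{i+1}\nabla^{a-i}F$. Therefore
$$
\|\mathsf DF\|_{(j-1)}\le(Q+1+e\Theta)\|F\|_{(j)}\le2Q\|F\|_{(j)}.
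$$
Since $\|I\|_{(n)}=\sqrt d$, every word applied to $I$ has $L^2$ norm at most $(2Q)^n\sqrt d$. Together with Step 2, this proves (6).

**Step 4: extrapolation.** Let $F(h)=P_h\nabla^ku_{t+h}$. Then $F^{(q)}(h)=P_h\mathcal L^q\nabla^ku_{t+h}$. By Jensen's inequality and (6), its $L^2(\pi_t)$ norm is at most $q^{A'q}\sqrt d\,t^{-q-k/2}$.

Extrapolation is exact on the Taylor polynomial of degree $q-1$. By (3), its error is at most $4(\delta q^{A'})^q\sqrt d\,t^{-k/2}$. Taking $A=A'+2$ completes the proof. ∎

### A.4 Proof of Theorem 1

**Parameters.** Let
$$
\eta=\frac{\min(\varepsilon,1)^2}{M_2},\qquad q=\lceil\log_2(1/\eta)\rceil,\qquad\delta_0=q^{-A},\qquad\delta=\delta_0\min\Big(1,\frac\varepsilon{\sqrt H}\Big),
$$
with $\delta=\delta_0$ if $H=0$. Then $4^{-q}d\le\varepsilon^2$.

Take $N=\lceil\eta^{-2}\rceil$ and $t_j=(j+U)\eta$ for $1\le j\le N$, where $U$ is uniform on $[0,1]$. Include $U$ among the probes, and put $T=(N+1)\eta\in[1/\eta,2/\eta]$. With $m$ as in Lemma 1, the running time is polynomial.

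We have $\lambda_N\le\eta$, $\Delta_j\le2\eta$ and $\Delta_j/\lambda_{j+1}^2\le4\eta$. Averaging Lemma 2 over $U$ gives
$$
\mathrm{KL}(\mathbf P\|\mathbf Q)\lesssim\varepsilon^2+\int_\eta^T\mathbb E|\hat s_t(X_t)-s_t(X_t)|^2\,dt. \tag{10}
$$

**Notations.** Let $J$ be the component from which $X_0$ is drawn. Let $u_t^i$ and $s_t^i$ be the log-density and score of $\pi^i_t=\pi^i*\varphi_t$. Evaluating all functions at $X_t$, define
$$
p_t^i=\frac{w_i\pi_t^i}{\pi_t},\qquad r_t^i=s_t^i-s_t,\qquad r_t=r_t^J,\qquad\rho(t)=\mathbb E|r_t|^2.
$$
Let $\mathcal G_t=\sigma(X_\tau:\tau\ge t)$. Then $p^i_t=\mathbb P(J=i\mid\mathcal G_t)$ and $\mathbb E[r_t\mid\mathcal G_t]=0$. Direct differentiation gives
$$
\nabla^2u_t=\bar A_t+\Sigma_t,\qquad\bar A_t=\sum_ip_t^i\nabla^2u_t^i,\qquad\Sigma_t=\sum_ip_t^i\,r_t^i\otimes r_t^i.
$$
By (7) and scaling, $\|\bar A_t\|_{\mathrm{op}}\le1/t$. Also $\mathbb E\operatorname{tr}\Sigma_t=\rho(t)$. Finally, let
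$$
V(t)=\mathbb E|\nabla^2u_t^J-\bar A_t|^2.
$$
The mixture is finite, so these fields have polynomial growth and $X_t$ has all moments. The stochastic integrals below are therefore square-integrable martingales.

**Step 1: the integral of $\rho$.** We have $\rho(t)=\sum_iw_i\mathcal I(\pi_t^i)-\mathcal I(\pi_t)$. By (F2), $-\rho/2$ is the derivative of $\mathrm{Ent}(\pi_t)-\sum_iw_i\mathrm{Ent}(\pi_t^i)$. This difference is the mutual information between $J$ and $X_t$, which lies in $[0,H]$.

By (F1), $tr_t=\mathbb E[X_0\mid X_t,J]-\mathbb E[X_0\mid X_t]$, so $\rho(t)\le M_2/t^2$. Thus
$$
\int_0^\infty\rho\le2H,\qquad\int_T^\infty\rho\le\varepsilon^2. \tag{11}
$$

**Step 2: the Hessians of competing components.** Let $h_a=\delta_0z_at$ and $F=\sum_ac_aP_{h_a}\nabla^2u_{t+h_a}$. Since $\bar A_t$ is the best predictor of $\nabla^2u_t^J$ from $X_t$, we have $V(t)\le\mathbb E|\nabla^2u_t^J-F|^2$. For each $i$,
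$$
\nabla^2u_t^i-F=\Big(\nabla^2u_t^i-\sum_ac_aP_{h_a}\nabla^2u^i_{t+h_a}\Big)+\sum_ac_a\nabla P_{h_a}\big(s^i_{t+h_a}-s_{t+h_a}\big).
$$
Apply Proposition 1 to $\pi^i$ in the first term, and (F5) in the second. Averaging over $i$ gives
$$
V(t)\lesssim\frac{\varepsilon^2}{t^2}+\frac{q^2}{\delta_0t}\sum_a|c_a|\,\rho\big((1+\delta_0z_a)t\big).
$$
By (3), (11) and $\log(2T/\eta)\lesssim q$,
$$
\int_\eta^{2T}tV(t)\,dt\lesssim q\varepsilon^2+\frac{q^2H}{\delta_0}. \tag{12}
$$

**Step 3: the increments of $r_t$.** Fix $\theta\in(0,1]$. Let $t'=(1+\theta)t$ and $y(t)=\mathbb E|r_t-r_{t'}|^2$.

Run time backward from $t'$. By Itô's formula, (1) and the heat equation for $\pi^i_\tau$,
$$
ds_\tau=\nabla^2u_\tau\,dB,\qquad dp_\tau^i=p_\tau^i\,r_\tau^i\cdot dB.
$$
Apply the Itô isometry to the score of the mixture and to the score of each component, and subtract. This gives
$$
\rho(t)-\rho(t')=\int_t^{t'}\big(V(\tau)-2\mathbb E\langle\bar A_\tau,\Sigma_\tau\rangle-\mathbb E|\Sigma_\tau|^2\big)\,d\tau.
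$$
Hence
$$
\gamma:=\int_t^{t'}\mathbb E|\Sigma_\tau|^2\,d\tau\le\rho(t')-\rho(t)+\int_t^{t'}\Big(V(\tau)+\frac{2\rho(\tau)}\tau\Big)d\tau. \tag{13}
$$

Next, let $N_\tau=\mathbb E[r_{t'}\mid\mathcal G_\tau]=\sum_ip_\tau^ir_{t'}^i$ for $\tau\le t'$. Then $N_{t'}=0$ and $dN_\tau=K_\tau\,dB$, where $K_\tau=\sum_ip_\tau^i\,r_{t'}^i\otimes r_\tau^i$. Since $N_t=\mathbb E[r_{t'}-r_t\mid\mathcal G_t]$,
$$
\int_t^{t'}\mathbb E|K_\tau|^2\,d\tau=\mathbb E|N_t|^2\le y(t). \tag{14}
$$

The process $s_\tau^J(X_\tau)$ is a reverse martingale given $J$. It follows that
$$
\mathbb E[r_t\cdot r_{t'}]=\rho(t')-\mathbb E[(s_t-s_{t'})\cdot N_t].
$$
Therefore
$$
y(t)=\rho(t)-\rho(t')+2\int_t^{t'}\mathbb E\langle\bar A_\tau+\Sigma_\tau,K_\tau\rangle\,d\tau.
$$
The operator norm bound on $\bar A_\tau$ gives $2\mathbb E\langle\bar A_\tau,K_\tau\rangle\le(\rho(\tau)+\rho(t'))/\tau$. By (14), the contribution of $\Sigma_\tau$ is at most $2\sqrt{\gamma y(t)}\le y(t)/2+2\gamma$. Rearranging and using (13),
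$$
y(t)\le2\big(\rho(t')-\rho(t)\big)+2\theta\rho(t')+\int_t^{t'}\Big(4V(\tau)+\frac{10\rho(\tau)}\tau\Big)d\tau.
$$

Integrate over $t\in[\eta,T]$. A change of variables shows that $\int_\eta^T(\rho(t')-\rho(t))\,dt\le\int_T^\infty\rho$. For each $\tau$, the set of $t$ with $t\le\tau\le t'$ has length at most $\theta\tau$. By (11) and (12),
$$
\int_\eta^T\mathbb E|r_{(1+\theta)t}-r_t|^2\,dt\lesssim q\varepsilon^2+\frac{\theta q^2H}{\delta_0}. \tag{15}
$$

**Step 4: the score error.** We have
$$
P_hs_{t+h}(X_t)=P_hs^J_{t+h}(X_t)-\mathbb E[r_{t+h}\mid X_t,J].
$$
Since $\sum_ac_a=1$, the error $\hat s_t-s_t$ is the sum of three terms:

- the estimation errors bounded in Lemma 1, combined with coefficients $c_a$;
- the extrapolation error of $s^J$, bounded in Proposition 1;
- $-\sum_ac_a\mathbb E[r_{(1+\delta z_a)t}-r_t\mid X_t,J]$.

Using (3) and $z_a\ge q^{-2}$,
$$
\mathbb E|\hat s_t-s_t|^2\lesssim\frac{q^2\varepsilon^2}{\delta t}+\frac{\varepsilon^2}t+\sum_a|c_a|\,\mathbb E|r_{(1+\delta z_a)t}-r_t|^2.
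$$
Insert this in (10) and apply (15) with $\theta=\delta z_a$. We obtain
$$
\mathrm{KL}(\mathbf P\|\mathbf Q)\lesssim\frac{q^3\varepsilon^2}\delta+\frac{\delta q^2H}{\delta_0}\lesssim q^{A+3}\big(\varepsilon^2+\varepsilon\sqrt H\big).\qquad∎
$$

### A.5 Proof of Theorem 2

By (5), (F2) and $\mathcal I(\pi)\le d$,
$$
\int_0^T\frac{g(t)}{(1+t)^2}\,dt\le d\log(1+T)-2\,\mathrm{Ent}(\pi_T)+2\,\mathrm{Ent}(\pi).
$$
Use $\mathrm{Ent}(\pi_T)\ge\mathrm{Ent}(\varphi_1)+\frac d2\log T$ and let $T\to\infty$. Since $g$ is nondecreasing, every grid satisfies
$$
\sum_j\lambda_{j+1}(g_{j+1}-g_j)\le\int_0^\infty\frac{g(t)}{(1+t)^2}\,dt\le2H. \tag{16}
$$

Take $N=\lceil2\Lambda+\sqrt{H\Lambda}/\varepsilon\rceil$, $\gamma=e^{\Lambda/(N+2)}<2$ and $a=H/R^2$. Define the grid by $\lambda_j=(1+a)\gamma^{-j}-a$. Then $\lambda_{N+2}=0$, and
$$
\Delta_j=(\gamma-1)(\lambda_{j+1}+a)=\gamma\Delta_{j+1},\qquad\lambda_N=a(\gamma^2-1).
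$$
For $j\le N$ we have $\lambda_{j+1}\ge\Delta_{j+1}$, so $\lambda_j/\lambda_{j+1}\le3$. The times $t_1,\dots,t_{N+1}$ and their reciprocals are polynomially bounded.

Use $\hat s^{(j)}=(\lambda_j/\lambda_{j+1})\,\hat s_{t_j,h_j}$. Then
$$
\frac{\hat s^{(j)}-s_{t_j}}{\lambda_j}=\big(P_{h_j}D_{t_{j+1}}-D_{t_j}\big)+\frac{\hat s_{t_j,h_j}-P_{h_j}s_{t_{j+1}}}{\lambda_{j+1}}.
$$
Apply Jensen's inequality to the first term and Lemma 1 to the second. Since $h_j=\Delta_j/(\lambda_j\lambda_{j+1})$,
$$
\frac{e_j}{\lambda_j^2}\le2(g_{j+1}-g_j)+\frac{24\varepsilon^2}{\Delta_j}.
$$
Lemma 2, (16) and $g\le R^2$ now give
$$
\mathrm{KL}(\mathbf P\|\mathbf Q)\lesssim(\gamma-1)(H+aR^2)+N\varepsilon^2\lesssim\frac{H\Lambda}N+N\varepsilon^2\lesssim\varepsilon\sqrt{H\Lambda}+\varepsilon^2\Lambda.\qquad∎
$$

### A.6 Proof of Corollary 1

This is the usual truncation argument for importance sampling; see Chatterjee and Diaconis (2018). Both proofs above show that $\mathrm{KL}(\mathbf P\|\mathbf Q)\le\mathcal K$.

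Let $\omega=d\mathbf P/d\mathbf Q$. The quantity $Z\omega$ is computable: it is $\mu(Y_0)\prod_j\varphi_{h_j}(Y_{j+1}-Y_j)$ divided by the product of the Gaussian densities used in the run. Make $n$ independent runs, and select one output with probability proportional to its weight.

Let $\bar\omega$ be the average weight. For a test function with values in $[0,1]$, the self-normalized and unbiased weighted averages differ by at most $|\bar\omega-1|$. So the total variation error is at most $\mathbb E|\bar\omega-1|$.

Put $b=e^{4(\mathcal K+1)/\zeta}$. Since $\mathbb E_{\mathbf P}(\log\omega)_+\le\mathcal K+1$, we have $\mathbf P(\omega>b)\le\zeta/4$. Truncating the weights at $b$ gives
$$
\mathbb E|\bar\omega-1|\le\sqrt{b/n}+2\,\mathbf P(\omega>b).
$$
This is at most $\zeta$ for $n\ge4b/\zeta^2$. ∎

### A.7 Proof of Theorem 3

We first encode one bit so that, at every noise level, most observations reveal it either almost completely or almost not at all. We then take a product of many such bits.

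**Encoding one bit.** Fix a large dimension $n$ and $\alpha\in[1/n,1]$. For each $\ell=n+1,\dots,2n$, create $2^\ell$ indices $i$ of weight $w_i=2^{-\ell}/n$. These weights sum to one, and their entropy is at most $2n$. For $b\in\{0,1\}$ and points $a_{b,i}\in[-2000,2000]^n$, define
$$
\nu^b=(1-\alpha)\delta_0+\alpha\sum_iw_i\delta_{a_{b,i}},\qquad p_t^b=\nu^b*\varphi_{2+t}.
$$
In this subsection $\delta_x$ denotes a point mass. Let $\psi(x,y)=\min(x,y)\log^2(x/y)$.

**Lemma 3.** *For $n\ge n_0$, the points can be chosen so that the origin and all the $a_{b,i}$ are pairwise at least $20\sqrt n$ apart, and*
$$
\sup_{t\ge0}\int\psi(p_t^0,p_t^1)\le\frac{120\alpha}n.
$$

*Proof.* Choose the points independently and uniformly in the cube. A ball of radius $20\sqrt n$ has volume at most $100^n$, and there are at most $16^{n+1}$ pairs. So separation fails with probability at most $16\cdot0.4^n$.

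*The expectation at a fixed time.* Fix $x$ and $t$, and write $j$ for a pair $(b,i)$. Let
$$
\bar p=\mathbb E\varphi_{2+t}(x-a_j),\qquad L_j=\varphi_{2+t}(x-a_j)/\bar p,\qquad y_j=w_jL_j.
$$
The $L_j$ are i.i.d. with mean one. Put $S_b=p_t^b(x)/(\alpha\bar p)$. This is $\sum_iy_{b,i}$ plus a nonnegative deterministic term that does not depend on $b$. Let $S=S_0+S_1$, $S_{-j}=S-y_j$ and $\chi(r)=\min(r,r^{-1/2})$. We use the elementary bounds
$$
\psi(S_0,S_1)\le\frac{2(S_0-S_1)^2}S,\qquad\psi(S_0,S_1)\le3\sqrt{S_0S_1}.
$$

Let $\mathcal E$ be the event that every $y_j\le S/2$. Both $\mathcal E$ and $S$ are invariant under swapping $y_{0,i}$ with $y_{1,i}$. Averaging over independent swaps gives
$$
\mathbb E[\psi;\mathcal E]\le2\,\mathbb E\Big[\sum_jy_j^2/S;\,\mathcal E\Big]\le2\,\mathbb E\Big[\sum_jy_j\chi(y_j/S_{-j});\,\mathcal E\Big].
$$
Outside $\mathcal E$, some $y_j$ exceeds $S_{-j}$. Then $\psi\le3\sqrt{2y_jS_{-j}}\le5y_j\chi(y_j/S_{-j})$.

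Since $S_{-j}$ is independent of $L_j$, we may replace $L_j$ in the $j$th term by a fresh copy $L'$. Thus
$$
\mathbb E\psi(S_0,S_1)\le5\,\mathbb E\Big[L'\sum_jw_j\chi(w_jL'/S_{-j})\Big].
$$
At most one index has $S_{-j}<S/2$, and it contributes at most $1/n$ to the inner sum. For the others, $\chi(w_jL'/S_{-j})\le2\chi(w_jL'/S)$. The choice of weights ensures that, for every $v>0$,
$$
\sum_jw_j\chi(w_jv)\le\frac2n\sum_{\ell\in\mathbb Z}\chi(2^{-\ell}v/n)\le\frac{11}n.
$$
Hence $\mathbb E\psi(S_0,S_1)\le115/n$. Since $\psi$ is homogeneous of degree one and $\int\bar p\,dx=1$, we get $\mathbb E\int\psi(p_t^0,p_t^1)\le115\alpha/n$.

*Uniformity in time.* Let $\psi_n(x,y)=\min(x,y)\min(\log^2(x/y),n^2)$. It is $n^2$-Lipschitz in each variable, and $\psi\le\psi_n+n^2e^{-n}(x+y)$. Define
$$
\Phi(t)=\alpha^{-1}\int\psi_n(p_t^0,p_t^1).
$$
Moving $a_j$ changes $\Phi(t)$ by at most $2n^2w_j$. McDiarmid's inequality gives
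$$
\mathbb P\big(\Phi(t)>116/n\big)\le\exp\big(-2^n/(4n^6)\big).
$$
Since $\|v\,\partial_v\varphi_v\|_1\le\sqrt n$, the function $\Phi$ is $2n^4$-Lipschitz in $\log(2+t)$. For $t\ge e^n$,
$$
\Phi(t)\le n^2\alpha^{-1}\|p_t^0-p_t^1\|_1\lesssim n^{5/2}e^{-n/2}.
$$
A union bound over $O(n^6)$ times in $[0,e^n]$ completes the proof. ∎

**Parameters.** Let $n=\lceil20\sqrt H/\varepsilon\rceil$, which is at least $n_0$ when $c$ is small. Let $k_*=H/(3n)\ge\varepsilon\sqrt H/63$, and fix a large constant $K_0$.

- If $k_*<K_0$, take $K=1$, $\alpha=\min(1,k_*)\ge1/n$ and $\mathcal B=\{0,1\}$.
- Otherwise take $K=\lfloor k_*\rfloor$ and $\alpha=1$. Greedy selection gives $e^{K/8}$ strings in $\{0,1\}^K$ at pairwise Hamming distance at least $K/4$. Let $\mathcal B$ consist of those with the most frequent number of ones. Then $|\mathcal B|\ge e^{K/10}$.

In both cases $K\alpha\le k_*$, and $d_0:=Kn\le\max(H/3,n)\le d$.

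**A common approximation.** For $\beta\in\mathcal B$, let $\nu^\beta=\nu^{\beta_1}\otimes\dots\otimes\nu^{\beta_K}$ and $p_t^\beta=\nu^\beta*\varphi_{2+t}$. The weights of $\nu^\beta$ have entropy at most $K(\log2+2n\alpha)\le3Kn\alpha\le H$. For $x=(x^1,\dots,x^K)\in(\mathbb R^n)^K$, define
$$
f_t(x)=\sum_{k=1}^K\log\max\big(p_t^0(x^k),p_t^1(x^k)\big).
$$
Under $p_t^\beta$, the error $f_t-\log p_t^\beta$ is a sum of $K$ independent terms. Each has second moment at most $\int\psi(p_t^0,p_t^1)$.

In the second case, the mean of this error is the same for all $\beta\in\mathcal B$, and we subtract it from $f_t$. In both cases, Lemma 3 then gives
$$
\|f_t-\log p_t^\beta\|^2_{L^2(p_t^\beta)}\le120K\alpha/n. \tag{17}
$$

**Truncating the components.** On $\mathbb R^{d_0}$, let
$$
\xi(x)=\min\big(1,(3\sqrt{d_0}+1-|x|)_+\big),\qquad Z_0=\int\varphi_2\xi^2,\qquad\tilde\varphi=\varphi_2\xi^2/Z_0.
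$$
The density $\tilde\varphi$ is log-concave and supported in the ball of radius $4\sqrt{d_0}$. A $\chi^2$ tail bound gives $Z_0\ge1-e^{-d_0/2}$. Moreover,
$$
\mathcal I(\tilde\varphi)\le\big(\sqrt{d_0/2}+2\big)^2/Z_0\le d_0.
$$

Let $\pi^\beta=\nu^\beta*\tilde\varphi$ and $\hat u_t=f_t-\log Z_0$. The ratio $z=Z_0\pi_t^\beta/p_t^\beta$ lies in $(0,1]$, and $z\log^2z\le1-z$. Hence
$$
\mathbb E_{\pi_t^\beta}\log^2z\le(1-Z_0)/Z_0.
$$
Since $\hat u_t-\log\pi_t^\beta=f_t-\log p_t^\beta-\log z$, the bound (17) gives
$$
\mathbb E_{\pi_t^\beta}\big(\hat u_t-\log\pi_t^\beta\big)^2\le\frac2{Z_0}\Big(\frac{120K\alpha}n+e^{-d_0/2}\Big)\le\frac{500k_*}n\le\varepsilon^2.
$$

If $d>d_0$, append independent standard Gaussian coordinates and add their exact noised log-density to $\hat u_t$. Let $\mathcal F=\{\pi^\beta:\beta\in\mathcal B\}$. Convexity of the Fisher information gives $\mathcal I(\pi^\beta)\le d$. The second moment is at most $d+Cd_0$, and so the excess entropy is $O(d_0)$.

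**The case $k_*<K_0$.** Distinct components have disjoint supports, so $\int(\sqrt{\pi^0}-\sqrt{\pi^1})^2=2\alpha$. The KL divergence dominates this squared Hellinger distance. By the triangle inequality, every $\hat\pi$ satisfies
$$
\max_b\mathrm{KL}(\pi^b\|\hat\pi)\ge\frac\alpha2\ge\frac{k_*}{2K_0}.
$$
This proves (i) in this case.

**The case $k_*\ge K_0$.** This case holds whenever $\varepsilon\sqrt H\ge63K_0$. Centers belonging to different $\beta\in\mathcal B$ are at least $10\sqrt{d_0}$ apart, so the targets have disjoint supports.

Consider an algorithm that makes at most $e^{K/40}$ evaluations of $\pi$. Fix its random choices and answer every evaluation by zero. The query points and the output then meet at most $e^{K/40}+1$ of the supports. For every other $\beta$, the true run coincides with this run, and its output lies outside the support of $\pi^\beta$.

Averaging over $\beta$ and over the random choices, some $\beta$ satisfies
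$$
\hat\pi(\operatorname{supp}\pi^\beta)\le(e^{K/40}+1)\,e^{-K/10}\le e^{-K/20}.
$$
For this $\beta$, the KL divergence is at least $K/20$ and the total variation distance is at least $1-e^{-K/20}$. Since $K\gtrsim\varepsilon\sqrt H$, this proves (ii). Taking no evaluations proves (i). ∎

## B Limitations

We have not optimized the polynomial running time or the power of the logarithm in Theorem 1, and we report no experiments.

Our results start from an accurate estimate and do not analyze its training. Assumption 2 concerns the whole space and the measure $\pi_t$. The bound of Shi et al. (2024) concerns a bounded domain and a collocation measure, so combining the two requires coverage and tail estimates.

The hard instance in Theorem 3 uses the fact that $e^{\hat u_t}$ need not integrate to one. We do not claim the same lower bound for normalized estimates.
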